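# CONTINUOUS MEMORYLESS DAMPING CANNOT REPLACE THE SCALING ASSUMPTION IN THE HU–ZOU UZAWA METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zou proved that their inexact Uzawa method with variable relaxation parameters converges if the preconditioner of the leading block satisfies $\hat A\le A$, and asked whether this assumption can be dropped. We show that it cannot. The method diverges on a system of order three with $\hat A\le 10A$, along a run on which all its parameters are well defined, whereas every such run converges if $\hat A\le\sqrt2\,A$. We then rule out a large class of repairs. Let the damping factor be positive, smaller than its undamped value, and a continuous function of normalized inner products formed from the current residuals with any fixed number of matrix-vector products. Then some system of order three has a geometrically divergent run. If such a rule is locally Lipschitz and uses only the inner products that the method already computes, divergence occurs on an open set of systems and initial guesses.

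**Key words.** saddle-point, inexact Uzawa method, steepest descent, damping, divergence

**AMS subject classifications.** 65F10, 65F08

## 1. Introduction

This paper concerns the limits of self-adjusting iterations for the system

$$\begin{pmatrix}A&B\\B^t&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

Here $A\in R^{n\times n}$ is symmetric positive definite and $B\in R^{n\times m}$ has full column rank. Let $\hat A$ and $\hat C$ be symmetric positive definite preconditioners for $A$ and for the Schur complement $C=B^tA^{-1}B$. Inequalities between symmetric matrices refer to their quadratic forms.

Inexact Uzawa methods with fixed parameters converge when both preconditioners are suitably scaled; see [2], [3], [4], [13]. To avoid the spectral estimates that such a scaling requires, Hu and Zou [5] proposed the iteration

$$x_{i+1}=x_i+\omega_i\hat A^{-1}(f-Ax_i-By_i),\qquad y_{i+1}=y_i+\theta_i\tau_i\hat C^{-1}(B^tx_{i+1}-g).\tag{1.2}$$

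The numbers $\omega_i$ and $\tau_i$ are steepest descent parameters. Their derivation first leads to $\theta_i=\omega_i^{-1}$, which we call the undamped value. Having observed that this choice can diverge, they replaced it by

$$\theta_i=\tfrac12\big(1-\sqrt{1-\omega_i}\big).\tag{1.3}$$

They proved convergence for every $\hat C$, provided that

$$\hat A\le A.\tag{1.4}$$

Their experiments converged although (1.4) was violated, and they left open whether the assumption is necessary [5, sections 1 and 2].

Variants with nonlinear inner solvers were studied in [6], [7]. The closest later result that we know is due to Ito, Xiang, and Zou [8, Corollary 3.1]. They prove convergence for any $\hat A$ if $\theta_i\le\lambda/\operatorname{cond}(\hat A^{-1}A)$, where $\lambda$ is the least eigenvalue of $\hat A^{-1}A$. This moves the spectral information from the preconditioner into the damping factor.

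In nonconvex minimax optimization, Yang, Li, and He [12] showed that descent-ascent methods with step sizes of AdaGrad or Adam type can diverge when a prescribed ratio of learning rates is unsuitable. Their example is not of the form (1.1), and their step sizes do not involve a line search.

We answer the question of Hu and Zou with a system of order three. The failure is not caused by the square root in (1.3), since $\omega_i\le1$ throughout the divergent run.

One might still hope for a better formula, perhaps one that spends a few extra matrix-vector products to detect small eigenvalues. Our main result excludes every formula that depends continuously on the normalized current residuals, through a fixed number of such products, and keeps $0<\theta_i<\omega_i^{-1}$. The proof uses the behavior of the formula on a scalar problem to force a divergent orbit by a topological argument.

Section 2 defines this class of formulas and states the results. Section 3 contains the proofs. Section 4 gives examples in closed form.

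## 2. Algorithm and main results

The substitutions $x\to\hat A^{1/2}x$ and $y\to\hat C^{1/2}y$ turn both preconditioners into identities and leave the parameters unchanged. We may also subtract the solution. So from now on

$$\hat A=I,\qquad \hat C=I,\qquad f=0,\qquad g=0.$$

The error is then $e_i=(x_i,y_i)$, and (1.4) reads $A\ge I$.

**Algorithm 2.1** (Hu and Zou [5], with a general damping factor). Given $e_0$, do the following for $i=0,1,\dots$.

*Step 1.* Put $f_i=-Ax_i-By_i$, $\ \omega_i=\|f_i\|^2/(Af_i,f_i)$, and $x_{i+1}=x_i+\omega_if_i$.

*Step 2.* Put $g_i=B^tx_{i+1}$, $\ \tau_i=\|g_i\|^2/\|Bg_i\|^2$, and $y_{i+1}=y_i+\theta_i\tau_ig_i$.

A quotient $0/0$ is given the value 1.

Formula (1.3) has no real value for $\omega_i>1$. We complete it by setting

$$\theta_i=\begin{cases}\frac12\big(1-\sqrt{1-\omega_i}\big),&\omega_i\le1,\\[2pt] 1/(2\omega_i),&\omega_i>1.\end{cases}\tag{2.1}$$

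The second line plays no part in the counterexample below.

**Theorem 2.1.** *Let $\theta_i$ be given by (2.1).*

(i) *For some arbitrarily large values of $b$, the system with*

$$A=\operatorname{diag}(1/10,\ b),\qquad B=(1,0)^t$$

*has a run with $e_0\ne0$, with $\omega_i\le1$ for all $i$, and with $e_{i+N}=-\mu e_i$ for all $i$, where $N\geq1$ and $\mu>1$ are fixed.*

(ii) *If $A\ge I/\sqrt2$, then Algorithm 2.1 converges linearly for every $B$ and every $e_0$.*

*Remark 2.1.* For $m=1$ the iterates do not depend on $\hat C$, so part (i) holds even with the exact Schur complement as preconditioner. All the Rayleigh quotients $\omega_i^{-1}$ seen during that run are at least 1. Monitoring them never reveals that (1.4) fails.

We next describe general damping formulas. Fix an integer $k\ge1$, and suppose that $f_i\neq0$ and $g_i\ne0$. Form all vectors that can be obtained from $f_i/\|f_i\|$ and $g_i/\|g_i\|$ by at most $k$ multiplications with $A$, $B$, or $B^t$. Let $G_i$ be the list of the inner products among those in the $x$-space and among those in the $y$-space. It contains $\omega_i^{-1}$ and $\tau_i^{-1}$. Put

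$$\rho_i=\|f_i\|^2/\|g_i\|^2 .$$

Let $\mathcal G$ be the set of all lists that arise as the system (1.1), its dimensions, and the two unit vectors vary.

**Definition 2.1.** A *local damping rule* is a choice $\theta_i=\Theta(G_i,\rho_i)$, where $\Theta$ is continuous on $\mathcal G\times[0,\infty)$ and satisfies $0<\Theta<\omega^{-1}$ there. Here $\omega^{-1}$ denotes the corresponding entry of the list.

The value of $\theta_i$ when $f_i=0$ or $g_i=0$ will not matter. The rule (2.1) is local. A local rule may be as cautious as its designer wishes. For instance, it may tend to zero as the list reveals eigenvalues closer and closer to zero.

**Theorem 2.2.** *For every local damping rule there are an integer $N$ and a number $\lambda_*>0$ with the following property. For each $\lambda\in(0,\lambda_*]$ there are a unit vector $B\in R^2$ and an initial error $e_0\ne0$ such that Algorithm 2.1 with $A=\operatorname{diag}(\lambda,1)$ satisfies*

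$$e_{i+N}=-\mu e_i\quad\text{for all } i,\qquad\text{where }\ \mu\ge3\lambda_*/\lambda .$$

These two theorems use specially chosen data. For rules that need no additional inner products, divergence persists under perturbation.

**Theorem 2.3.** *Let $\theta_i=\Theta(\omega_i,\tau_i,\rho_i)$, where $\Theta$ is continuous on $(0,\infty)^2\times[0,\infty)$, satisfies $0<\Theta<\omega^{-1}$, and is locally Lipschitz on the region $\omega\ge1$. Then for $n=2$ and $m=1$ there is a nonempty open set of triples $(A,B,e_0)$, with $A$ symmetric positive definite, on which*

$$\inf_{j\ge0}2^{-j}\|e_{3j}\|>0 .$$

*Remark 2.2.* Theorem 2.3 applies to (2.1), but its runs contain steps with $\omega_i>1$.

*Remark 2.3.* Theorem 2.2 makes no claim about rules that skip the update of $y$, allow $\theta_i\ge\omega_i^{-1}$, remember earlier iterations, or are discontinuous. The last group includes Ritz value estimates that jump when the Lanczos process breaks down. For positive functions of $\omega_i$ and $\tau_i$ alone, section 4 removes both the continuity and the upper bound.

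## 3. Analysis of convergence and divergence

We prove three lemmas first. The first gives convergence. As in [5], it measures the residual $f_i$ instead of the error in $x$. Put

$$V_i=(A^{-1}f_i,f_i)+(Cy_i,y_i),\qquad p_i=\tau_iBg_i .$$

**Lemma 3.1.** *For any choice of $\theta_i$,*

$$V_i-V_{i+1}=\omega_i\|f_i\|^2+4\theta_i\big((A^{-1}-\omega_iI)f_i,p_i\big)+2\theta_i\big((I-\theta_iA^{-1})p_i,p_i\big).\tag{3.1}$$

*Proof.* Let $f_i^+=(I-\omega_iA)f_i$. The definition of $\omega_i$ gives

$$(A^{-1}f_i^+,f_i^+)=(A^{-1}f_i,f_i)-\omega_i\|f_i\|^2.$$

We also have $f_{i+1}=f_i^+-\theta_ip_i$ and $By_{i+1}=By_i+\theta_ip_i$. Expand $V_{i+1}$, and use $A^{-1}By_i=-x_{i+1}-A^{-1}f_i^+$ and $(x_{i+1},p_i)=\|p_i\|^2$. □

The next lemma will close our orbits. It rests on the Poincaré–Miranda theorem [10]. That theorem says that two continuous functions on a rectangle have a common zero if the first has weakly opposite signs on the two vertical sides and the second has weakly opposite signs on the two horizontal sides.

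**Lemma 3.2.** *Let $U$ be a relatively open subset of a closed rectangle $\mathcal R$. Suppose that $U$ contains one vertical side and does not meet the other. Let $\varphi$ be continuous on the relative boundary $\partial U$, positive where $\partial U$ meets the bottom side, and negative where it meets the top side. Then $\varphi$ has a zero.*

*Proof.* The function $F_1=\operatorname{dist}(\cdot,\mathcal R\setminus U)-\operatorname{dist}(\cdot,U)$ vanishes exactly on $\partial U$ and has weakly opposite signs on the vertical sides.

Suppose that $\varphi$ has no zero. Join the bottom side to $\{\varphi>0\}$ and the top side to $\{\varphi<0\}$. This gives two disjoint closed sets, so some continuous $F_2$ on $\mathcal R$ equals $1$ on the first and $-1$ on the second. Then $F_1$ and $F_2$ have no common zero, a contradiction. □

The divergent runs will be constructed for

$$A=\operatorname{diag}(\lambda,b),\qquad B=(c,s)^t,\qquad \lambda<b,\qquad s=\sqrt{1-c^2}.$$

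Then $\tau_i=1$. Write $x_i=(\xi_i,\eta_i)^t$, $f_i=(l_i,h_i)^t$, and $g_{-1}=B^tx_0$. Algorithm 2.1 becomes

$$\begin{aligned}\omega_i&=\frac{l_i^2+h_i^2}{\lambda l_i^2+bh_i^2},& g_i&=g_{i-1}+\omega_i(cl_i+sh_i),\\ l_{i+1}&=(1-\lambda\omega_i)l_i-c\,\theta_ig_i,\quad& h_{i+1}&=(1-b\omega_i)h_i-s\,\theta_ig_i .\end{aligned}\tag{3.2}$$

For every rule used in these constructions, one step commutes with multiplication of the error by a nonzero scalar. Hence $e_N=-\mu e_0$ implies $e_{i+N}=-\mu e_i$ for all $i$. Moreover, one step is continuous in the system and the error wherever $f_i\ne0$. This includes points with $g_i=0$, because $\theta_i$ stays bounded near them.

The third lemma combines two known effects: the two-step zigzag of steepest descent [1], and the destabilization of an oscillator by variable time steps [11]. We arrange that the zigzag takes exactly one long step at each turning point of a slow oscillation.

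**Lemma 3.3.** *Let $\theta_i=\Theta(\omega_i)$, where $\Theta$ is positive and continuous on $(0,\omega_*]$ and $\Theta(\omega)/\omega\to\gamma>0$ as $\omega\to0$. Put $\theta_*=\Theta(\omega_*)$, and let $0<\lambda<\min\{1/\omega_*,2\sqrt\gamma\}$. Let $T$ be the first positive zero of $\xi'$, where*

$$\xi''+\lambda\xi'+\gamma\xi=0,\qquad \xi(0)=1,\qquad \xi'(0)=-\theta_* .\tag{3.3}$$

*Suppose that $\mu_*:=-\xi(T)>1$. Then for some arbitrarily large $b$, the system with $A=\operatorname{diag}(\lambda,b)$ and $B=(1,0)^t$ has a run with $\omega_i\le\omega_*$ for all $i$ and $e_N=-\mu e_0\neq0$ for some $N$ and some $\mu>1$.*

*Proof.* Extend $\Theta$ by the constant $\theta_*$ beyond $\omega_*$. Then $\Theta(\omega)/\omega$ lies between two positive constants on $(0,1/\lambda]$.

Here $g_i=\xi_{i+1}$. Put $u_i=|h_i|$ and $q_i=\theta_i\xi_{i+1}/l_{i+1}$. As long as the residual components are nonzero, (3.2) gives

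$$u_iu_{i+1}=(1-\lambda\omega_i)l_i^2,\qquad b\omega_i=1+\frac{u_{i+1}}{u_i},\qquad (1-\lambda\omega_i)l_i=(1+q_i)l_{i+1}.\tag{3.4}$$

Consequently,

$$\frac{u_{i+2}}{u_i}=\frac{(1-\lambda\omega_i)(1-\lambda\omega_{i+1})}{(1+q_i)^2}.\tag{3.5}$$

For $0<u<\theta_*$ define

$$J(u)=e^{-\lambda T}\Big(\frac{\theta_*^2}{u}-u\Big),\qquad \chi(u)=\frac{\mu_*u}{(1-\lambda\omega_*)J(u)}.$$

The function $\chi$ increases from $0$ to $\infty$. We restrict $u$ to the interval $[u_-,u_+]$ determined by $\chi(u_-)=1/2$ and $\chi(u_+)=2$. For large $b$ we start from

$$\xi_0=1,\qquad l_0=\varepsilon:=\frac{u}{\sqrt{(b\omega_*-1)(1-\lambda\omega_*)}},\qquad h_0=\frac{u}{b\omega_*-1}.$$

Then $\omega_0=\omega_*$ and $u_1=u$. As $b\to\infty$, the number $\varepsilon$ is of exact order $b^{-1/2}$, and $(\xi_1,l_1)\to(1,-\theta_*)$.

*Step 1: the run before the turning point.* Suppose that $(\xi_i,l_i,u_i)=(\xi,l,w)$ lies in a fixed compact subset of $\{l<0,\ w>0\}$. As $b\to\infty$, (3.4) gives, uniformly,

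$$b\omega_i=1+\frac{l^2}{w^2}+o(1),\qquad u_{i+1}=\frac{l^2}{w}+o(1),\qquad b\omega_{i+1}=1+\frac{w^2}{l^2}+o(1).$$

Let $\Delta=\omega_i+\omega_{i+1}$, so that $\omega_i/\Delta=l^2/(l^2+w^2)+o(1)$. By (3.2) and (3.5), two iterations agree up to $o(\Delta)$ with one Euler step of length $\Delta$ for

$$\xi'=l,\qquad l'=-\lambda l-\gamma\xi,\qquad w'=-\lambda w-\frac{2\gamma\,\xi lw}{l^2+w^2}.$$

Take the solution with initial value $(1,-\theta_*,u)$. Its first component solves (3.3). Differentiation shows that

$$l^2/w-w=e^{-\lambda t}(\theta_*^2/u-u).$$

So the solution stays in $\{l<0,\ w>0\}$ for $0\le t<T$. As $t\to T$, we have $(\xi,l,l^2/w)\to(-\mu_*,0,J(u))$ uniformly in $u$.

Let $0<\delta<\mu_*-1$, and choose $T'<T$ sufficiently close to $T$. By the discrete Gronwall inequality, the iterates of odd index follow the solution on $[0,T']$ with an error $o(1)$, uniformly in $u$. We stop one step after the last of these iterates.

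Thus there is $b_1\ge\delta^{-2}$ such that every $b\ge b_1$ and every $u$ admit an even index $P=P(b,u)$ with

$$l_i<\min\{0,\varepsilon\xi_i\},\qquad \omega_i\le\delta\qquad(1\le i\le P),\tag{3.6}$$

$$|\xi_P+\mu_*|+|l_P|+|u_P-J(u)|\le\delta .\tag{3.7}$$

Also $P\le Tb+2$, and $P\to\infty$ uniformly in $u$ as $b\to\infty$. Below, the generic constant $K$ and the constants in $O(\cdot)$ are independent of $\delta$, $b$, and $u$, and $\delta$ is sufficiently small.

*Step 2: matching the ratio $l/\xi$.* Let $\nu=\nu(b,u)>P$ be the first positive index with $l_\nu\ge\varepsilon\xi_\nu$. Induction in (3.2) shows that

$$l_i<0,\qquad \xi_{i+1}<\xi_i<-1,\qquad l_{i+1}\ge l_i+\theta_i\qquad(P\le i<\nu).\tag{3.8}$$

Since $\theta_i\ge1/(Kb)$, the index $\nu$ exists and $\nu\le Kb$.

Choose an odd $N$ greater than all $\nu(b_1,u)$. Then choose $b_2>b_1$ with $P(b_2,u)\ge N$ for all $u$. In the rectangle $[b_1,b_2]\times[u_-,u_+]$, the set $U=\{\nu>N\}$ is relatively open, contains the right side, and misses the left side.

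At a point of $\partial U$ we have $\nu\le N$, and continuity gives $l_\nu=\varepsilon\xi_\nu<0$. One more step yields

$$l_{\nu+1}>l_\nu=\varepsilon\xi_\nu>\varepsilon\xi_{\nu+1}.$$

This is impossible in the closure of $U$ if $\nu<N$. Therefore

$$\nu=N,\qquad l_N=\varepsilon\xi_N\qquad\text{on }\partial U.\tag{3.9}$$

*Step 3: matching the ratio $h/l$.* We now work on $\partial U$. From (3.7)–(3.9),

$$\sum_{i=P}^{N-1}\omega_i\le K\delta,\qquad |l_i|\le\delta,\quad \xi_i=-\mu_*+O(\delta)\quad(P\le i\le N).\tag{3.10}$$

In addition, $0<q_i\le\theta_i/\varepsilon$ for $P\le i<N$.

Let $J_0=\min J>0$, the minimum being taken over $[u_-,u_+]$. Suppose that $i\in[P,N-1]$ is even and $u_i\ge J_0/2$. Then (3.4) gives $b\omega_i\le1+l_i^2/u_i^2\le K$, and so

$$q_i\le Kb^{-1/2}\le K\delta.\tag{3.11}$$

If also $i\le N-3$, then (3.5) gives $u_i/2\le u_{i+2}\le u_i$. Using (3.4) again, we find

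$$b\omega_i\le1+\frac{u_{i+1}}{u_{i+2}}=b\omega_{i+1}\frac{u_{i+1}}{u_{i+2}}\le b\omega_{i+1}\frac{l_{i+1}^2}{u_{i+2}^2}.$$

It follows that $q_i\le K\omega_i/|l_{i+1}|\le K\omega_{i+1}$. Hence, by (3.5),

$$e^{-K(\omega_i+\omega_{i+1})}\le u_{i+2}/u_i\le1 .$$

By (3.7), (3.10), and induction, the condition $u_i\ge J_0/2$ holds for all even $i\in[P,N-1]$, and $u_{N-1}=J(u)+O(\delta)$.

Finally, (3.4) and (3.9) give

$$\frac{u_N}{|l_N|}=\frac{(1+q_{N-1})^2\,\varepsilon|\xi_N|}{(1-\lambda\omega_{N-1})u_{N-1}},\qquad \frac{u_0}{l_0}=\frac{(1-\lambda\omega_*)\varepsilon}{u}.$$

With (3.10) and (3.11), this shows that

$$\varphi:=1-\frac{u_N/|l_N|}{u_0/l_0}=1-\chi(u)+O(\delta).$$

The function $\varphi$ is continuous on $\partial U$, positive for $u=u_-$, and negative for $u=u_+$. By Lemma 3.2 it has a zero.

The signs of the $h_i$ alternate and $N$ is odd, so at this zero $(\xi_N,l_N,h_N)=\xi_N(\xi_0,l_0,h_0)$. These three numbers determine the error linearly. Thus $e_N=\xi_Ne_0$ with $\xi_N<-1$. By (3.6) and (3.10), $\omega_i\le K\delta<\omega_*$ for $0<i<N$, and the parameters repeat with period $N$. □

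We can now prove the three theorems.

**Proof of Theorem 2.1.** (i) Along (3.3), the quantity $Q=\xi'^2+\lambda\xi\xi'+\gamma\xi^2$ satisfies $Q'=-\lambda Q$. Also $\xi(T)<0$, because $\xi''(T)>0$. Therefore $\mu_*>0$ and

$$\mu_*^2=\Big(1+\frac{\theta_*(\theta_*-\lambda)}{\gamma}\Big)e^{-\lambda T}.\tag{3.12}$$

For (1.3), take $\omega_*=1$, $\theta_*=1/2$, $\gamma=1/4$, and $\lambda=1/10$. Then

$$\xi'(t)=-\tfrac12e^{-t/20}\Big(\cos\sigma t+\tfrac{3}{\sqrt{11}}\sin\sigma t\Big),\qquad \sigma=\tfrac{\sqrt{99}}{20}.$$

This is positive at $\sigma t=3\pi/4$, so $T<15\pi/\sqrt{99}<5$. Hence $\mu_*^2>\frac95e^{-1/2}>1$, and Lemma 3.3 applies.

(ii) In an eigenbasis of $A$, the right side of (3.1) is a sum of binary quadratic forms. The form belonging to the eigenvalue $1/t$, where $0<t\le\sqrt2$, is positive definite exactly when

$$2\theta(t-\omega)^2<\omega(1-\theta t).\tag{3.13}$$

For $\omega>1$ this reduces to $t<3\omega/2$, which holds.

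For $\omega\le1$ we have $\omega=4\theta(1-\theta)$ with $0<\theta\le1/2$, and (3.13) becomes

$$(t-\omega)^2-2(1-\theta)(1-\theta t)<0 .$$

The left side is convex in $t$. At $t=0$ it is nonpositive, since $\omega^2\le1\le2(1-\theta)$. At $t=\sqrt2$ it equals

$$\omega^2+2\theta-3\omega/\sqrt2\le(2-3/\sqrt2)\,\omega<0.$$

This proves (3.13).

The $\omega_i$ lie in a compact subset of $(0,\infty)$. So $V_i-V_{i+1}$ is at least a fixed positive multiple of $\|f_i\|^2+\|p_i\|^2$. Furthermore, $\|g_i\|\le\|B\|\,\|p_i\|$ and $B^tx_i=g_i-\omega_iB^tf_i$. As (1.1) is nonsingular, $\|f_i\|^2+\|p_i\|^2$ is at least a fixed positive multiple of $V_i$. Thus $V_i$, a positive definite quadratic form in $e_i$, decays geometrically. □

**Proof of Theorem 2.2.** We use (3.2) with $b=1$. The Schur complement is $C=c^2/\lambda+s^2\ge1$.

If $h_i=0$ and $l_i\ne0$, then $\omega_i=1/\lambda$ and Step 1 is an exact solve:

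$$x_{i+1}=-A^{-1}By_i,\qquad g_i=-Cy_i .\tag{3.14}$$

We construct a run that leads from one such step to another, with $|y|$ much larger the second time.

*Step 1: comparison with a scalar problem.* Let $G_*$ be the list for the scalar system $A=B=1$ with $f_i=-1$ and $g_i=1$. Then $0<\Theta(G_*,\rho)<1$ for all $\rho\ge0$. Put $\vartheta=\Theta(G_*,0)$.

If $c\to0$, $f_i/\|f_i\|\to(0,-1)^t$, and $g_i>0$, then $G_i\to G_*$ uniformly in $\lambda\in(0,1)$. Indeed, the entries of $G_i$ are polynomials in $\lambda$, $c$, $s$, and the components of $f_i/\|f_i\|$, and their limiting values do not involve $\lambda$.

We consider parameters and initial data satisfying

$$0<\lambda\le\vartheta c^2/8,\qquad \tfrac12\le v\le2,\qquad y_0=-1/C,\qquad f_0=(vc/C,\ 0)^t .\tag{3.15}$$

By (3.14),

$$x_1=\Big(\frac{c}{\lambda C},\ \frac sC\Big)^t,\qquad g_0=1,\qquad f_1=-\theta_0B,\qquad g_1=1-\omega_1\theta_0,$$

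where $0<\theta_0<\lambda$.

Let $c\to0$. We claim that for each fixed $i\ge1$, uniformly under (3.15), $\rho_i$ has a finite limit and

$$f_i/\|f_i\|\to(0,-1)^t,\qquad g_i\to\bar g_i>0,\qquad \theta_i\to\bar\theta_i\in(0,1).$$

For $i=1$ this holds with $\rho_1\to0$, $\bar g_1=1$, and $\bar\theta_1=\vartheta$. If it holds for $i$, then $\omega_i\to1$, and (3.2) gives

$$f_{i+1}\to(0,-\bar\theta_i\bar g_i)^t,\qquad g_{i+1}\to(1-\bar\theta_i)\bar g_i>0 .$$

Continuity of $\Theta$ completes the induction.

Choose $c_2\in(0,1)$ such that $\theta_1g_1\ge\vartheta/2$ whenever $c\le c_2$. Fix an integer

$$N\ge2+4/(\vartheta c_2^2).$$

Then choose $c_1\in(0,c_2)$ such that, for $c=c_1$ and all $\lambda$ and $v$ in (3.15),

$$h_i<0\quad(1\le i\le N),\qquad g_i>0\quad(1\le i<N).\tag{3.16}$$

Put $\lambda_*=\vartheta c_1^2/8$ and fix $\lambda\le\lambda_*$. Let $U$ be the subset of $[c_1,c_2]\times[1/2,2]$ on which (3.16) holds. It is relatively open and contains the side $c=c_1$.

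*Step 2: bounds on the whole rectangle.* Suppose that $j\ge2$, and that $h_i<0$ and $g_i>0$ for $1\le i<j$. Since $\omega_i\le1/\lambda$, (3.2) gives $l_i<0$ for $1\le i\le j$. So $\xi_i$ and $\eta_i$ decrease, and $y_i$ increases, for $1\le i\le j$. Consequently,

$$-1\le-s\eta_1<g_{j-1}-s\eta_j=c\xi_j\le c\xi_1\le1,$$

$$y_j\ge-\frac1C+\frac\vartheta2\ge\frac{3\vartheta}8 .\tag{3.17}$$

Thus $|\lambda\xi_j|\le\lambda/c\le cy_j/3$. As $l_j=-\lambda\xi_j-cy_j$, we may write

$$l_j=-v_j\,c\,y_j,\qquad \tfrac23\le v_j\le\tfrac43 .\tag{3.18}$$

In particular, $l_j\le-c\vartheta/4$. Because $\omega_j\ge1$, we obtain on $U$

$$g_j\le g_{j-1}-c^2\vartheta/4\qquad(2\le j<N).$$

Since $g_1<1$, the choice of $N$ shows that $U$ misses the side $c=c_2$.

*Step 3: the boundary of $U$.* At a point of $\partial U$, let $j$ be the first index at which an inequality in (3.16) fails. Then $2\le j\le N$, and (3.17) and (3.18) hold. So $f_j\ne0$, and the iterates through index $j+1$ are continuous at this point. It follows that $h_j\le0$. If $j<N$, it also follows that $g_j\ge0$ and $h_{j+1}\le0$.

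Suppose that $h_j<0$. Then the failing inequality must be $g_j>0$, so $j<N$ and $g_j=0$. But $l_j\ne0$ implies $\omega_j>1$, whence $h_{j+1}=(1-\omega_j)h_j>0$. This is a contradiction.

Therefore $h_j=0$. Now (3.14) and (3.17) give $g_j<0$, which forces $j=N$. We conclude that

$$f_N=(-v_Nc\,y_N,\ 0)^t\qquad\text{on }\partial U .$$

By (3.18), the continuous function $\varphi=v_N-v$ on $\partial U$ is positive for $v=1/2$ and negative for $v=2$. Lemma 3.2 provides a point with $v_N=v$. At that point, $(f_N,y_N)=-Cy_N\,(f_0,y_0)$. Hence $e_N=-\mu e_0$, where

$$\mu=Cy_N\ge\frac{c_1^2}{\lambda}\cdot\frac{3\vartheta}{8}=\frac{3\lambda_*}{\lambda}.\qquad\square$$

**Proof of Theorem 2.3.** We first study (3.2) with $\lambda=0$ and $b=1$, as a map of $z_i=(l_i,h_i,g_{i-1})$. For $h_i\ne0$,

$$\omega_i=1+l_i^2/h_i^2,\qquad f_{i+1}=(l_i,\ -l_i^2/h_i)^t-\theta_ig_iB .\tag{3.19}$$

Put $\vartheta=\Theta(1,1,0)\in(0,1)$, and let $0<c<\sqrt{1-\vartheta}$. One step maps $(-\vartheta c,-\vartheta s,1)$ to $(\bar l,\bar h,\bar g)$, where

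$$\bar g=1-\vartheta/s^2>0,\qquad \bar l=-c(\vartheta+\bar\theta\bar g),\qquad \bar h=\vartheta c^2/s-s\,\bar\theta\bar g,$$

and $\bar\theta=\Theta(s^{-2},1,\vartheta^2/\bar g^2)\in(0,1)$.

The ratio $\bar h/\bar l$ tends to $+\infty$ as $c\to0$ and has a negative limit as $c\to\sqrt{1-\vartheta}$. So it takes every value in $[0,1]$ on some compact subinterval $\mathcal I$. Fix $L>\max_{\mathcal I}|\bar g/\bar l|$. For small $\varepsilon>0$ define the cone

$$\mathcal K=\{(l,h,g):\ l\ne0,\ \ \varepsilon\le h/l\le3\varepsilon,\ \ |g/l|\le L\}.$$

Let $c\in\mathcal I$ and $z_0\in\mathcal K$, normalized by $l_0=1$. The following estimates are uniform as $\varepsilon\to0$.

Both $\omega_0$ and $g_0$ are positive and of exact order $\varepsilon^{-2}$. Hence $0<\theta_0g_0<g_0/\omega_0=O(1)$, and (3.19) gives

$$l_1=O(1),\qquad h_1=-1/h_0+O(1).$$

It follows that

$$1\le\omega_1=1+O(\varepsilon^2),\qquad g_1=g_0+O(\varepsilon^{-1}),\qquad \rho_1=O(\varepsilon^2).$$

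The Lipschitz condition yields $\theta_1=\vartheta+O(\varepsilon^2)$. By (3.19),

$$z_2/g_1=(-\vartheta c,-\vartheta s,1)+O(\varepsilon^2).$$

The next step is Lipschitz near these points, so

$$z_3/g_1=(\bar l,\bar h,\bar g)+O(\varepsilon^2).$$

Fix a sufficiently small $\varepsilon$, and choose $c\in\mathcal I$ with $\bar h/\bar l=2\varepsilon$. Then three steps map $\mathcal K$ into its interior, and $|l_3|>2|l_0|$.

The section $\mathcal K\cap\{l=1\}$ is compact, and no denominator vanishes during these three steps. Both conclusions therefore persist for all symmetric $A$ near $\operatorname{diag}(0,1)$ and all $B$ near $(c,s)^t$. This neighborhood contains a nonempty open set with $A$ positive definite. There, $z_i$ is an invertible linear function of $e_i$, and $|l_{3j}|\ge2^j|l_0|$ whenever $z_0$ lies in the interior of $\mathcal K$. □

We close the section with two remarks on the choice of $\theta_i$.

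First, Lemma 3.3 also covers the choices $\theta_i=\gamma\omega_i$ tested in [5]. Since $T\le\pi/\sqrt{\gamma-\lambda^2/4}$, formula (3.12) gives $\mu_*>1$ for all small $\lambda$. So for any $\gamma>0$ and $\omega_*>0$, however small, there is a divergent run with all $\omega_i\le\omega_*$.

Second, some restriction on memory is necessary in Theorem 2.2. This follows from the AdaGrad device of accumulating residuals, which is used for minimax problems in [9]. Take

$$\theta_i=\omega_i^{-1}\Big(2+\sum_{j\le i}\|f_j\|^2\Big)^{-1}.$$

If the sum diverged, then $\theta_i\to0$, and (3.1) would give $V_i-V_{i+1}\ge\omega_i\|f_i\|^2/2$ for large $i$. That would make the sum finite. Hence $f_i\to0$ and $\inf\theta_i>0$. Then $\theta_ip_i=(I-\omega_iA)f_i-f_{i+1}\to0$, so $g_i\to0$ and $e_i\to0$.

## 4. Explicit examples

For the first example, let $\theta_i$ be an arbitrary positive function of $\omega_i$ and $\tau_i$, with no continuity or upper bound assumed. We show that it fails on some system of order at most three. We shall have $\tau_i=1$, so we write $\theta_i=\Theta(\omega_i)$.

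For the scalar system $A=1/\omega$, $B=1$, each step with $f_i\ne0$ multiplies $y_i$ by $1-\omega\Theta(\omega)$. The method therefore fails unless $\omega\Theta(\omega)<2$ for all $\omega$, and we assume this inequality.

Fix $\alpha>0$ and $0<\lambda\le\alpha/4$, and put

$$\theta'=\Theta(1/\lambda),\qquad \theta''=\Theta(1/\alpha),\qquad d=1-\theta'/\alpha>\tfrac12 .$$

Define

$$\beta=\Big(\frac{\alpha(\alpha-\lambda)\theta''d}{\theta'}\Big)^{1/2},\qquad A=\begin{pmatrix}\alpha&\beta\\ \beta&\lambda+\beta^2/(\alpha-\lambda)\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$

The matrix $A-\lambda I$ is positive semidefinite of rank one.

Start with $f_0=-\theta'B$ and $B^tx_0=1$. Then $\omega_0=1/\alpha$, $g_0=d$, and

$$f_1=(-\theta''d,\ \theta'\beta/\alpha)^t .$$

The choice of $\beta$ makes $Af_1=\lambda f_1$. So $\omega_1=1/\lambda$, $g_1=d(1-\theta''/\lambda)$, and $f_2=-\theta'g_1B$. Therefore

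$$e_2=\Big(1-\frac{\theta'}{\alpha}\Big)\Big(1-\frac{\theta''}{\lambda}\Big)e_0 .\tag{4.1}$$

The factor is less than $-1$ as soon as $\lambda\le\theta''/3$.

The second example is the case $\Theta(\omega)=\omega^{-1}$, $\alpha=4$, $\lambda=1$. Then

$$A=\begin{pmatrix}4&6\\6&13\end{pmatrix}$$

has eigenvalues 1 and 16, so (1.4) holds. Table 4.1 lists the exact iterates.

**Table 4.1.** *A run with the undamped choice $\theta_i=\omega_i^{-1}$.*

| $i$ | $x_i^t$ | $y_i$ | $f_i^t$ | $\omega_i$ |
|---|---|---|---|---|
| 0 | $(52,-24)$ | $-12$ | $(-52,0)$ | $1/4$ |
| 1 | $(39,-24)$ | $144$ | $(-156,78)$ | $1$ |
| 2 | $(-117,54)$ | $27$ | $(117,0)$ | $1/4$ |

Thus $e_2=-\frac94e_0$, as (4.1) predicts. This is an exact instance of the divergence of the undamped method that was reported from experiments in [5].
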